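# Predicate Invention in Horn Logic Suffices for Polynomial-Time Data Types and Can Fail Just Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate invention is commonly justified by Kleene's theorem: with finitely many new predicates, every recursively enumerable target has a finite description. For Horn clauses over free constructors this is true. We ask whether it remains true over a finitely generated data type, in which different terms may denote the same object.

It does whenever equality of ground terms, represented with sharing, is decidable in polynomial time. Our main result shows that this bound is sharp for vocabularies with a functor of arity at least two. For every nondecreasing time-constructible bound $T$ that is not polynomially bounded, we construct an infinite data type that is decidable in time polynomial in $T$ and merely identifies its ill-formed terms with one error value. Every relation among its well-formed objects that a definite program defines is finite, whatever predicates are invented. No finite Horn theory with new predicates axiomatizes its ground equations. An inequality test restores definability, and one non-Horn clause or one new constant restores axiomatizability.

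**Keywords:** Inductive Logic Programming, Bias Shift, Predicate Invention, Finite Axiomatizability, Data Types.

## 1. Introduction

A learner whose hypothesis language contains no correct program has to enlarge that language. In *Inductive Logic Programming (ILP)* it can relax the form of its clauses, add predicate symbols, or add function symbols. The second operation is *predicate invention (PI)*. Stahl (1995) determined for many language biases whether PI repairs *some* failed learning problem, and her notions are still in use (Cropper & Morel, 2021). She also identified a stronger property, that PI repairs *every* failed problem. A learner with this guarantee never needs another bias shift in order to express its target.

The source of the guarantee is a theorem of Kleene (1952). Every recursively enumerable (r.e.) theory without equality, in a finite vocabulary, is finitely axiomatizable with additional predicates. Craig and Vaught (1958) proved the same with equality, for theories that have only infinite models. Stahl notes that Kleene's theorem carries over to Horn clauses. Over a free Herbrand universe it does (Andréka & Németi, 1978).

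Many domains are not free, however. A set has several descriptions as a term, and a constructor applied to unsuitable arguments returns an error. An invented predicate must then give the same answer for all descriptions of an object. This paper shows that the guarantee can be lost under this requirement, and determines the time bound up to which it is safe.

1. PI suffices for every data type whose word problem is decidable in polynomial time, terms being represented with sharing (Theorem 1). The target relations may be arbitrary r.e. relations.
2. Given a functor of arity at least two, PI fails for some data type that is decidable in time $n^{O(\log\log n)}$, and likewise for every other reasonable superpolynomial bound (Theorem 3). A consistent definite program for the concept "$X$ is not the error value" covers only finitely many positive examples.
3. Among data types that only identify ill-formed terms with an error value, a functor of arity at least two is necessary for this failure (Theorem 2).

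The negative result puts no bound on the length of clauses, on recursion, on existential variables, or on the number and arity of new predicates.

The closest earlier work concerns auxiliary *functions* in algebraic specification. Bergstra and Tucker (1987) proved that every decidable data type has a finite equational specification with auxiliary functions. This fails for some r.e. data types (Kasymov, 1987), including semigroups (Hirschfeldt & Khoussainov, 2012) and groups (Khoussainov & Miasnikov, 2014). Those counterexamples are necessarily undecidable, and the proofs use that fact. Jia, Koh and Khoussainov (2026) construct an algebra with a polynomial-time word problem and no finite equational presentation, but that result concerns the original vocabulary. To our knowledge, no decidable finitely generated data type was known to resist all Horn theories with auxiliary predicates.

Section 2 fixes the terminology. Sections 3 and 4 contain the positive and the negative results. Section 5 treats the other bias shift operations, and Section 6 compares them with PI.

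## 2. Definitions

Let $F$ be a finite set of function symbols containing a constant $c$, and let $U$ be the set of ground terms over $F$. A *data type* $A$ is a quotient of $U$ by a congruence, that is, an $F$-algebra in which every object is denoted by a ground term. Its *word problem* is to decide whether two ground terms denote the same object. For time bounds, terms are given as acyclic graphs in which subterms may be shared. A relation on $A$ is *r.e.* if the set of tuples of terms denoting its members is r.e.

We consider two ways of describing a target. In the first, the operations of $A$ are background knowledge. A *program* is a finite set of definite clauses over $F$, without equality and with any predicates. It is evaluated *over $A$*: variables range over $A$, functors denote the operations of $A$, and predicates denote the least relations that satisfy the clauses. A relation is *definable* over $A$ if it is denoted by a predicate of some program. After flattening, this is the usual setting of function-free ILP, with the operation tables of $A$ as a possibly infinite set of background facts.

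The second way is Kleene's, and assumes no background knowledge. A *Horn theory* is a finite set of definite clauses and goal clauses over $F$, with any predicates. Equations may occur in heads and bodies. A theory *axiomatizes* $(A,R_1,\dots,R_k)$ if, among the ground atoms over $F$ with predicates $=,R_1,\dots,R_k$, it entails exactly the true ones. These are the positive examples, and the false ones are the negative examples.

**Definition.** Let $A$ have an r.e. word problem. PI *suffices* for $A$ if every r.e. relation is definable over $A$, and every $(A,R_1,\dots,R_k)$ with r.e. relations $R_i$ is axiomatized by a Horn theory.

PI suffices for every finite data type, since its tables and relations can be listed.

Our counterexamples are of a simple kind. Suppose $F$ contains a second constant $\bot$. A *domain* is a set $D\subseteq U$ that is closed under subterms and does not contain $\bot$. Put $\pi_D(t)=t$ for $t\in D$, and $\pi_D(t)=\bot$ otherwise.

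**Definition.** The *error type* $A(D)$ has the objects $D\cup\{\bot\}$. A functor $g$ maps $a_1,\dots,a_r$ to $\pi_D(g(a_1,\dots,a_r))$.

Thus $D$ is the set of well-formed terms. If $D\subseteq D'$ are domains, then $\pi_D$ is a homomorphism from $A(D')$ onto $A(D)$.

Finally, an algebra *admits* a theory $H$ if the predicates of $H$ can be interpreted on it so that $H$ becomes true, with $=$ read as identity.

## 3. Sufficiency of PI as a Bias Shift Operation

All positive results follow one pattern. The program finds a sequence of distinct objects and uses them as numbers.

### 3.1. Chains

A *numeric program* is a program without functors or constants in which the predicates $zero/1$ and $succ/2$ occur only in bodies. We assume that it defines $num$ as the closure of $zero$ under $succ$, and that its other clauses guard every variable by $num$. We use two standard facts about such programs over the natural numbers.

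- **(N1)** Every r.e. relation on $\mathbb N$ is defined by a numeric program. This is the theorem of Andréka and Németi (1978) for zero and successor, after flattening.
- **(N2)** Suppose $Q(m,i_1,\dots,i_r)$ holds only if all $i_j\le m$, and is decidable in time polynomial in $m$. Then $Q$ is defined by a numeric program in which every true $Q(m,\bar\imath)$ has a derivation using only numbers $\le m$.

Fact (N2) is the usual simulation of polynomial time on a finite successor structure (Papadimitriou, 1985; Dantsin et al., 2001). Tuples of numbers $\le m$ address time and tape, $m$ is carried as an extra argument, and the case $m=0$ is listed.

Let $R$ be an r.e. relation on $A$, and number the ground terms effectively as $t_0,t_1,\dots$. By (N1) there are numeric programs for the relations $code_g(n,n_1,\dots,n_r)$, meaning $t_n=g(t_{n_1},\dots,t_{n_r})$, and $rel(n_1,\dots,n_k)$, meaning that $(t_{n_1},\dots,t_{n_k})$ denotes a member of $R$. Let $\Pi_R$ consist of these programs and the clauses

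$$
\begin{aligned}
val(N,g(X_1,\dots,X_r))&\leftarrow code_g(N,N_1,\dots,N_r),\,val(N_1,X_1),\dots,val(N_r,X_r)\\
p_R(X_1,\dots,X_k)&\leftarrow rel(N_1,\dots,N_k),\,val(N_1,X_1),\dots,val(N_k,X_k),
\end{aligned}
$$

where $g$ ranges over $F$. We say that $zero$ and $succ$ form a *chain* if they are isomorphic to zero and successor on $\mathbb N$ or on an initial segment of it.

**LEMMA 1**

1. *In an algebra containing $A$, let $zero$ and $succ$ form a chain. Then $\Pi_R$ derives $p_R(\bar a)$ only for $\bar a\in R$.*
2. *If the terms $\bar t$ denote a member of $R$, there is an $m$ with the following property. Every model of $\Pi_R$ that has elements $b_0,\dots,b_m$ with $zero(b_0)$ and $succ(b_i,b_{i+1})$ for $i<m$ satisfies $p_R(\bar t)$. The $b_i$ need not be distinct.*

**Proof:** On a chain the numeric programs derive only true facts. By induction, $val$ relates the $n$-th element only to the value of $t_n$. This gives (1).

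For (2), derive $p_R(\bar t)$ using the natural numbers, and let $m$ be the largest number used. Replacing each number $i$ by $b_i$ preserves every step. ■

The identity on $A$ is an r.e. relation when the word problem is r.e. To axiomatize $(A,R_1,\dots,R_k)$ we take the programs $\Pi_{R_i}$, with $p_{R_i}$ named $R_i$, together with $\Pi_{=}$ and the clause $X=Y\leftarrow p_{=}(X,Y)$. It remains to supply $zero$ and $succ$.

### 3.2. Polynomial-Time Data Types

**THEOREM 1** *PI suffices for every data type whose word problem, for terms with sharing, is decidable in polynomial time.*

**Proof:** Let $A$ be infinite. We define its *canonical sequence*, starting with $a_0=c$. Given $a_0,\dots,a_m$, a *candidate* is a tuple $(g,i_1,\dots,i_r)$ with $g\in F$ of arity $r\ge0$ and all $i_j\le m$. Its value is $g(a_{i_1},\dots,a_{i_r})$. Order the candidates lexicographically, and let $a_{m+1}$ be the first value outside $\{a_0,\dots,a_m\}$. Such a value exists, since otherwise this finite set would be all of $A$.

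Let $next_g(m,\bar\imath)$ say that $(g,\bar\imath)$ is the candidate chosen at step $m$. The objects $a_0,\dots,a_m$ are represented by one graph with $m+1$ nodes. Hence $next_g$ is decidable in time polynomial in $m$. Take the programs given by (N2) and add

$$zero(c),\qquad succ(Z,g(\bar X))\leftarrow next_g(Z,\bar X)\quad(g\in F).$$

These clauses hold in $A$ when $zero$ and $succ$ form the chain $a_0,a_1,\dots$ and the other predicates are least. By Lemma 1(1), adding the programs of Section 3.1 produces no false fact.

Conversely, consider any model of the clauses, and read each $a_i$ as the term by which it was constructed. If $succ(a_i,a_{i+1})$ holds for all $i<m$, then (N2) yields the fact $next_g$ for the candidate chosen at step $m$. So $succ(a_m,a_{m+1})$ holds too. By induction and Lemma 1(2), all true facts follow. Both halves of the argument apply to definability and to axiomatization. ■

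*Example:* The hereditarily finite sets are generated from $\emptyset$ by $insert(X,Y)=\{X\}\cup Y$. Equality of two term graphs can be decided bottom-up in polynomial time. So non-membership, equal cardinality and every other r.e. relation on these sets have definite programs, without any test for inequality. □

### 3.3. Error Types with Unary Functors

For error types whose terms are strings, no time bound is needed.

**THEOREM 2** *If all functors in $F$ have arity at most one, PI suffices for every error type with an r.e. word problem.*

**Proof:** Let $D$ be infinite. Let $e_1,\dots,e_j$ be the constants and $g_1,\dots,g_k$ the unary functors. Give every predicate of $\Pi_R$ an additional first argument $Z$, and call the modified output predicate $p'_R$. For all constants $e$ and unary functors $g$, add

$$
\begin{aligned}
&sub(Z,Z) && sub(Z,X)\leftarrow sub(Z,g(X))\\
&zero(Z,e)\leftarrow sub(Z,e) && succ(Z,X,g(X))\leftarrow sub(Z,g(X))\\
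&all(Z,\bar X)\leftarrow p'_R(Z,\bar X) && all(Z,\bar X)\leftarrow all(g_1(Z),\bar X),\dots,all(g_k(Z),\bar X)\\
& && p_R(\bar X)\leftarrow all(e_1,\bar X),\dots,all(e_j,\bar X).
\end{aligned}
$$

Evaluate this program over $A(D)$. For $z\in D$, the fact $sub(z,a)$ holds exactly for the subterms $a$ of $z$. So $zero(z,\cdot)$ and $succ(z,\cdot,\cdot)$ form a chain.

Let $\bar a\notin R$. By Lemma 1(1), $p'_R(z,\bar a)$ is derived for no $z\in D$. By König's lemma, $D$ contains an infinite branch starting at a constant. Induction on derivations shows that $all(z,\bar a)$ is derived for no $z$ on this branch. Hence $p_R(\bar a)$ is not derived.

Now let $\bar t$ denote a member of $R$, and take $m$ from Lemma 1(2). Every model satisfies $p'_R(z,\bar t)$ for all ground terms $z$ of height $m$. Downward induction on height gives $all(e,\bar t)$ for every constant $e$, and therefore $p_R(\bar t)$. Axiomatizations are assembled as in Section 3.1. ■

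## 4. Insufficiency of PI as a Bias Shift Operation

In this section $F$ contains $c$, $\bot$ and a functor $f$ of arity at least two. We write $s\cdot t$ for $f(s,t,\dots,t)$.

**THEOREM 3** *Let $T(n)\ge n$ be nondecreasing, time-constructible, and not bounded by any polynomial. There is an infinite domain $D$ such that the word problem of $A(D)$ is decidable in time polynomial in $T(n)$, and the following hold.*

1. *Every relation $R\subseteq D^r$ that is definable over $A(D)$ is finite. In particular, neither $D$ nor inequality is definable.*
2. *No Horn theory over $F$ axiomatizes the ground equations of $A(D)$.*

The program of Theorem 2 works because it can extend a string in every possible way, one symbol at a time. It must therefore meet a long well-formed string. We shall hide the continuation of $D$ above a binary tree whose leaves carry secret labels. A program can guess the tree, but we show that it cannot be *forced* to assemble it.

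That large binary trees cannot be built with few registers goes back to Paterson and Hewitt (1970) and Friedman (1971). Their argument is not enough here, since Horn clauses have recursion and can guess arbitrary objects. We overcome this with a counting argument. Its removal of sparse classes is related to the thickness arguments used for monotone circuits (Raz & McKenzie, 1999; Garg et al., 2018).

### 4.1. Stages and Keys

For a term $z$, let $\langle z\rangle$ be the least set containing $z$ and closed under $\cdot$. A subterm of a member of $\langle z\rangle$ is either in $\langle z\rangle$ or a subterm of $z$.

A *stage* is a pair $(C,z)$, where $C$ is a finite domain and $z\in C$ is not a proper subterm of any member of $C$. A domain $D$ *respects* the stage if
$$C\subseteq D\subseteq C\cup\langle z\rangle .$$

The following lemma is the core of the proof.

**LEMMA 2** *Fix a Horn theory $H$. From a stage $(C,z)$ one can compute, in time polynomial in $|C|$, a stage $(C',z')$ with $C\subseteq C'\subseteq C\cup\langle z\rangle$ and $z'\in\langle z\rangle\setminus\{z\}$, and name one of the following statements that is true.*

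- **(a)** *For no domain $D$ respecting $(C',z')$ does $A(D)$ admit $H$.*
- **(b)** *For some domain $D'$ with $C\subseteq D'\subseteq C'$, the finite algebra $A(D')$ admits $H$.*

*The algorithm is uniform in $H$, but the polynomial depends on $H$.*

We first prepare the notation. Let $K\ge1$ bound the number of predicates of $H$, their arities, and the number of terms in any clause, counting all subterms and variables. Put $h=2K+1$. The members of $I=\{0,1\}^h$ are called *positions*. Let $\ell\ge1$ be least such that

$$2^{\ell}\ge 4KN,\qquad\text{where}\quad N=2^{|I|}(1+Kd^K),\quad d=|C|+2^h(\ell+3).\tag{1}$$

For fixed $H$ we have $\ell=O(1+\log|C|)$. A *key* is a map $x:I\to\{0,1\}^{\ell}$. The set $\Omega$ of keys has size polynomial in $|C|$.

Encode bit strings $w$ as pairwise distinct terms:
$$z_\varepsilon=z\cdot z,\qquad z_{w0}=z\cdot z_w,\qquad z_{w1}=z_w\cdot z.$$
For a key $x$ and a bit string $u$ with $|u|\le h$, put
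$$t_u(x)=z_{u\,x(u)}\ \text{ if }|u|=h,\qquad t_u(x)=t_{u0}(x)\cdot t_{u1}(x)\ \text{ if }|u|<h.$$

We call the $z_w$ *string terms*, and the $t_u(x)$ with $|u|<h$ *tree terms*. No term is of both kinds, because a string term has $z$ as a factor and a tree term does not. Neither kind occurs in $C$. A tree term $t_u(x)$ determines $u$ and the values of $x$ at all positions extending $u$. In particular $top(x)=t_\varepsilon(x)$ determines $x$.

Let $D_x$ consist of $C$ and the proper subterms of $top(x)$. It is a domain, and $|A(D_x)|\le d$. Write $\pi_x$ for $\pi_{D_x}$, and put $D^*=\bigcup_{x\in\Omega}D_x$. For $a\in D^*\cup\{\bot\}$ define

$$
pos(a)=\begin{cases}
\{i\} & \text{if } a=z_{iw} \text{ with } i\in I,\ w\ne\varepsilon,\\
\{i\in I\mid i \text{ extends } u\} & \text{if } a \text{ is a tree term } t_u(x),\\
\emptyset & \text{otherwise.}
\end{cases}
$$

Three properties follow directly from these definitions, for $a\in D^*$.

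- **(P1)** Whether $a\in D_x$ depends only on the values of $x$ on $pos(a)$.
- **(P2)** If $a\notin D_x$, there is a single position $i$ such that $a\notin D_{x'}$ whenever $x'(i)=x(i)$.
- **(P3)** If $a$ is a tree term, then $a\in D_x$ prescribes $x(i)$ for every $i\in pos(a)$.

For a tuple $\bar a$, let $pos(\bar a)$ be the union of the sets $pos(a_j)$. The tuple is *light* if $pos(\bar a)\neq I$. Every single member of $D^*$ is light.

- **(P4)** A light tuple with at most $K$ entries misses more than $2K$ positions.

To see (P4), note that the nonempty sets $pos(a_j)$ are nested or disjoint, and their sizes are powers of two. So $|pos(\bar a)|$ has at most $K$ ones in binary. Being less than $2^h$, it is at most $2^h-2^{h-K}$. Finally, $2^{h-K}=2^{K+1}>2K$.

### 4.2. Refutation or Finite Model

**Proof of Lemma 2:** Consider an assignment of the variables of a clause to objects of $A(D_x)$. Call it *safe* if the clause has no subterm $g(s_1,\dots,s_r)$ such that, with $a_j$ the value of $s_j$, the term $g(a_1,\dots,a_r)$ is $top(x)$.

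Let $\Gamma_x$ be the least set of non-equational atoms over $A(D_x)$ that is closed under safe instances of the clauses of $H$ with non-equational heads. Equations in bodies are read as identity. The key $x$ is *refuted* if some safe instance of a clause has a body that is true in $\Gamma_x$, and has either no head or a false equation as its head. All keys can be tested for refutation in time polynomial in $|C|$.

*Case 1: some key $x$ is refuted.* Return $(D_x\cup\{top(x)\},\,top(x))$ and statement (a).

Let $D$ respect this stage. The only member of $D\setminus D_x$ whose arguments all lie in $D_x\cup\{\bot\}$ is $top(x)$. Hence, under a safe assignment, every term of a clause has the same value in $A(D)$ as in $A(D_x)$. A model of $H$ on $A(D)$ would therefore contain $\Gamma_x$, and would violate the refuting instance. This proves (a).

*Case 2: no key is refuted.* Choose any key $x$, and return $(D^*\cup\{top(x)\},\,top(x))$ and statement (b). This is a stage, because $top(x)$ is higher than all members of $D^*\setminus C$ and is not a subterm of any member of $C$. We prove (b) in three steps.

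*Step 1: a robust set of keys.* A *situation* is a triple $\sigma=(J,\rho,\alpha)$ with $J\subseteq I$ and $\rho:J\to\{0,1\}^\ell$. Let $\Omega_\sigma$ be the set of keys extending $\rho$. The third component $\alpha$ is either a dummy symbol $*$, which belongs to no $\Gamma_x$, or a non-equational atom of the vocabulary of $H$ whose arguments lie in $A(D_x)$ for all $x\in\Omega_\sigma$. Put
$$W_\sigma=\{x\in\Omega_\sigma\mid \alpha\notin\Gamma_x\}.$$

For fixed $J$, the choices of $\rho$ partition $\Omega$. For fixed $J$ and $\rho$, there are at most $1+Kd^K$ choices of $\alpha$. Therefore $\sum_\sigma|\Omega_\sigma|\le N|\Omega|$.

Start with $M=\Omega$. As long as some situation satisfies $0<|M\cap W_\sigma|\le|\Omega_\sigma|/(2N)$, remove $W_\sigma$ from $M$. No situation is used twice, so at most $|\Omega|/2$ keys are removed. The final set $M$ is nonempty, and every situation satisfies

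$$M\cap W_\sigma=\emptyset\qquad\text{or}\qquad |M\cap W_\sigma|>|\Omega_\sigma|/(2N).\tag{2}$$

*Step 2: the model.* Let $D'=\bigcup_{x\in M}D_x$, so that $C\subseteq D'\subseteq D^*$. Interpret each predicate $p$ on $A(D')$ by

$$p(\bar b)\text{ is true}\iff p(\pi_x\bar b)\in\Gamma_x\text{ for every }x\in M\text{ such that }\pi_x\bar b\text{ is light}.\tag{3}$$

Suppose a clause of $H$ is false under an assignment $\theta$. We choose a key $x_0\in M$, a set $J$ and a third component $\alpha$, according to the head of the clause.

- *The head evaluates to an atom $p(\bar b)$.* By (3) there is $x_0\in M$ such that $\bar a=\pi_{x_0}\bar b$ is light and $p(\bar a)\notin\Gamma_{x_0}$. Let $\alpha=p(\bar a)$. Let $J$ consist of $pos(\bar a)$ and, for each entry of $\bar b$ in $D'\setminus D_{x_0}$, one position given by (P2). By (P1) and (P2), $\pi_x\bar b=\bar a$ for all $x$ that agree with $x_0$ on $J$.
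- *The head is an equation whose sides have values $u\ne v$.* By symmetry assume $u\ne\bot$. Choose $x_0\in M$ with $u\in D_{x_0}$, and let $J=pos(u)$ and $\alpha=*$. Then $\pi_xu=u\ne\pi_xv$ for all $x$ that agree with $x_0$ on $J$.
- *There is no head.* Choose any $x_0\in M$, and let $J=\emptyset$ and $\alpha=*$.

In each case, $J$ arises from the positions of a light tuple with at most $K$ entries by adding at most $K$ positions. By (P4),

$$|I\setminus J|>K.\tag{4}$$

Let $\sigma=(J,\,x_0|_J,\,\alpha)$. Since $x_0\in M\cap W_\sigma$, the second alternative of (2) holds.

*Step 3: changing the key.* Let $b_1,\dots,b_k$, with $k\le K$, be the values under $\theta$ of all terms of the clause, including subterms. Call a key $x\in\Omega_\sigma$ *bad* if one of the following holds.

- (i) Some $b_j$ is a tree term with $pos(b_j)\not\subseteq J$ and $b_j\in D_x$.
- (ii) The clause has a subterm $g(s_1,\dots,s_r)$ such that the term formed from $g$ and the $\theta$-values of $s_1,\dots,s_r$ is $top(x)$.

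Each of these at most $2K$ possibilities prescribes the value of $x$ at a position outside $J$. For (i) this is (P3). For (ii) it holds because $top(x)$ determines $x$ and $J\neq I$. By (1), the number of bad keys is at most
$$2K\,2^{-\ell}\,|\Omega_\sigma|\le|\Omega_\sigma|/(2N).$$
So there is a key $x\in M\cap W_\sigma$ that is not bad.

Consider the assignment $\pi_x\circ\theta$ into $A(D_x)$. As $\pi_x$ is a homomorphism, it gives the terms of the clause the values $\pi_xb_1,\dots,\pi_xb_k$.

This assignment is safe. Indeed, if $g$ applied to some of these values formed the term $top(x)$, none of them would be $\bot$. They would then equal the corresponding $\theta$-values, and (ii) would hold.

The tuple $(\pi_xb_1,\dots,\pi_xb_k)$ is light. Since (i) fails, its tree terms have all their positions in $J$. Each other entry has at most one position. By (4), some position is missed.

The body of the clause is true under $\theta$. Its equations remain true under $\pi_x\circ\theta$. Its other atoms are mapped to atoms with light argument tuples, and these belong to $\Gamma_x$ by (3). We thus have a safe instance whose body is true in $\Gamma_x$.

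In the first case of Step 2, it follows that $\alpha\in\Gamma_x$, contrary to $x\in W_\sigma$. In the other two cases $x$ is refuted, contrary to the assumption of Case 2. Hence (3) defines a model of $H$ on $A(D')$. ■

### 4.3. Construction of the Data Type

We now treat all Horn theories in turn. The running time is controlled by delaying each step until it is affordable, as in Ladner (1975).

**Proof of Theorem 3:** Enumerate the Horn theories over $F$ effectively, with predicates from a supply that contains infinitely many of each arity. Each theory $H$ gives two tasks. A task replaces the current stage $(C,z)$ by a new one.

*First task for $H$.* Apply Lemma 2 to $(C,z)$, and adopt the resulting stage.

*Second task for $H$.* Put $y=(z\cdot z)\cdot z$ and $\tilde z=z\cdot(z\cdot z)$. Apply Lemma 2 to the stage $(C\cup\{z\cdot z,\,y,\,\tilde z\},\,\tilde z)$, obtaining $(C',z')$. In case (a), adopt $(C',z')$. In case (b), adopt $(C'\setminus\{y\},z')$.

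The last pair is a stage, because $y$ is not a proper subterm of any member of $C'$. Moreover $y\notin\langle\tilde z\rangle$, so no domain respecting this stage contains $y$.

Start with $(\{c\},c)$. In round $m=1,2,\dots$, run the first unfinished task on the current stage for $T(m)$ steps. If it finishes, adopt its result. Otherwise abandon the attempt, and pass to $(C\cup\{z\cdot z\},\,z\cdot z)$.

Every task is eventually finished. If some task were the first never to finish, then $|C|=m+O(1)$ in round $m$. By Lemma 2, its running time would be bounded by a polynomial in $m$. This time would exceed $T(m)$ for all large $m$, contrary to the assumption on $T$.

From round to round, $C$ grows and $C\cup\langle z\rangle$ shrinks. Let $D$ be the union of the sets $C$. It is an infinite domain that respects all adopted stages.

After $n$ rounds, $z$ has height at least $n$. A term of height at most $n$ then belongs to $D$ if and only if it belongs to $C$. A term graph of size $n$ has height at most $n$, and $n$ rounds take time polynomial in $T(n)$. Two terms are equal in $A(D)$ exactly if they are identical or both lie outside $D$. This gives the time bound.

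For (1), let a program define $R\subseteq D^r$ by the predicate $p$. Let $H$ consist of the program and the $r$ goal clauses
$$\leftarrow p(X_1,\dots,X_{i-1},\bot,X_{i+1},\dots,X_r).$$
Then $A(D)$ admits $H$, so the first task for $H$ ended in case (b). Hence $H$ has a model on $A(D')$ for some finite domain $D'\subseteq D$.

Take the inverse images of the relations of this model under the homomorphism $\pi_{D'}:A(D)\to A(D')$. They satisfy the program, so they contain its least relations. Thus $p(\pi_{D'}\bar a)$ holds in the finite model for every $\bar a\in R$. By the goal clauses, no entry of $\pi_{D'}\bar a$ is $\bot$. Therefore $R\subseteq(D')^r$, and $R$ is finite.

It follows that $D$ is not definable. If inequality were defined by a predicate $\mathit{diff}$, the clause $ok(X)\leftarrow\mathit{diff}(X,\bot)$ would define $D$.

For (2), suppose $H$ entails exactly the ground equations true in $A(D)$. Then $H$ is consistent. Being Horn, it has a model consisting of the ground terms modulo the entailed equations. So $A(D)$ admits $H$, and the second task for $H$ ended in case (b).

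For the term $y$ of that task we have $y\notin D$, so $y=\bot$ is true in $A(D)$. But case (b) provides a model of $H$ on some $A(D')$ with $y\in D'$. In that model $y=\bot$ is false. So $H$ does not entail this equation, a contradiction. ■

Theorems 2 and 3 together classify the vocabularies.

**COROLLARY 1** *Let $F$ contain the constants $c$ and $\bot$. PI suffices for all error types over $F$ with a decidable word problem if and only if every functor in $F$ has arity at most one.*

## 5. Other Bias Shift Operations

Small changes to the remaining parts of the bias remove the obstacle. The constructions below adapt known ideas. Parts (1) and (2) use the search for new elements familiar from program schemes (Harel et al., 2000). Part (3) is a one-sorted form of the hidden sorts of Bergstra and Tucker (1987).

**THEOREM 4** *Let $A$ be an infinite data type with an r.e. word problem, and let $R_1,\dots,R_k$ be r.e. relations on it.*

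1. *Each $R_i$ is definable over $A$ if inequality is supplied as a background predicate $\mathit{diff}$.*
2. *$(A,R_1,\dots,R_k)$ is axiomatized by a Horn theory over $F$ together with the single clause $X=Y\vee\mathit{diff}(X,Y)$, where $\mathit{diff}$ is new.*
3. *$(A,R_1,\dots,R_k)$ is axiomatized by a Horn theory over $F$ and one new constant.*

**Proof:** Let $g_1,\dots,g_q$ be the members of $F$ in order. The following program computes the canonical sequence of Section 3.2. Here $g$ ranges over $F$, the index $i$ over the argument places of $g$, and $j<q$.

$$
\begin{aligned}
&zero(c)\qquad old(c,c)\qquad new(c,V)\leftarrow \mathit{diff}(c,V)\\
&old(Y,Y)\leftarrow succ(Z,Y)\\
&old(Y,V)\leftarrow succ(Z,Y),\,old(Z,V)\\
&new(Y,V)\leftarrow succ(Z,Y),\,new(Z,V),\,\mathit{diff}(Y,V)\\
&try_{g_1}(Z,c,\dots,c)\leftarrow old(Z,Z)\\
&skip_g(Z,\bar X)\leftarrow try_g(Z,\bar X),\,old(Z,g(\bar X))\\
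&try_g(Z,X_1,\dots,X_{i-1},Y,c,\dots,c)\leftarrow skip_g(Z,X_1,\dots,X_i,Z,\dots,Z),\,succ(X_i,Y),\,old(Z,Y)\\
&try_{g_{j+1}}(Z,c,\dots,c)\leftarrow skip_{g_j}(Z,Z,\dots,Z)\\
&succ(Z,g(\bar X))\leftarrow try_g(Z,\bar X),\,new(Z,g(\bar X))\\
&stop\leftarrow skip_{g_q}(Z,Z,\dots,Z)
\end{aligned}
$$

Evaluate it in any $F$-algebra, with $\mathit{diff}$ as inequality. Then $old(a_m,\cdot)$ is the set $\{a_0,\dots,a_m\}$, and $new(a_m,\cdot)$ is its complement. The predicates $try_g(a_m,\cdot)$ run through the candidates up to the first with a new value. Indeed, these relations satisfy the clauses, and each of their members is derived by induction on $m$ and on the order of candidates. So $zero$ and $succ$ form the canonical sequence, and $stop$ is derived exactly if that sequence ends. In $A$ it does not end, and Lemma 1 gives (1).

For (2), add $\leftarrow stop$, the disjunctive clause, and the programs of Section 3.1. The least relations on $A$, with $\mathit{diff}$ as inequality, form a model. So no false fact is entailed. In an arbitrary model, $\mathit{diff}$ contains inequality, and the other relations therefore contain the least ones just described. Since $stop$ is false, the canonical sequence of that model is infinite. Lemma 1(2) gives all true facts.

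For (3), let $o$ be the new constant. As $A$ is infinite, $F$ has a functor $g$ of positive arity. Add to the programs of Section 3.1 the clauses $zero(o)$ and $succ(X,g(X,\dots,X))\leftarrow num(X)$. By Lemma 1(2), all true facts are entailed. Now extend $A$ by a disjoint copy of $\mathbb N$. Put $o=0$ and $g(m,\dots,m)=m+1$, and define the remaining new values arbitrarily. By Lemma 1(1), this yields a model in which no false fact holds. ■

**COROLLARY 2** *Over a data type with a decidable word problem, all r.e. relations are definable if and only if inequality is definable.*

**Proof:** Inequality is r.e., which gives one direction. The other is Theorem 4(1), the finite case being trivial. ■

## 6. Capabilities of the Bias Shift Operations

The table shows whether every data type of a class, together with any finitely many r.e. relations, has a finite axiomatization after the given shift.

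| Class of data types | PI | PI and one non-Horn clause | PI and one new constant |
|---|---|---|---|
| Polynomial-time word problem | yes | yes | yes |
| Error types with unary functors and r.e. word problem | yes | yes | yes |
| Word problem in time $n^{O(\log\log n)}$ | **no** | yes | yes |
| R.e. word problem | **no** | yes | yes |

Stahl (1995) remarks that little is known about extending the set of function symbols. The data type of Theorem 3 shows that PI cannot replace this operation. It is decidable, so by Bergstra and Tucker (1987) it has a finite equational specification with new functions on the existing objects. No choice of new predicates does the same in Horn logic.

Corollary 2 locates the difficulty for a learner with a decidable data type as background. The only concept that it may have to be given is inequality. Once that is available, every other r.e. concept can be defined with invented predicates.

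## 7. Conclusions

For Horn clauses over data types, the guarantee drawn from Kleene's theorem depends on the complexity of the domain. It holds for every data type with a polynomial-time word problem. With a functor of arity at least two, it fails within every reasonable superpolynomial bound, already for constructors with one error value. There the failure is as severe as possible: a definite program can define no relation among the well-formed objects that it could not list as ground facts.

These results concern the existence of a correct hypothesis, and say nothing about the cost of finding one. The counterexample is constructed by diagonalization, and a naturally occurring one would be of interest. We also leave open whether PI suffices for all decidable data types with several unary functors and none of higher arity. Theorem 2 settles this only for error types.
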